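# A Short Convergence Proof for Wright's Infeasible-Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence results for Wright's infeasible-interior-point algorithm on solvable monotone linear complementarity problems. The merit function converges to zero Q-linearly. From a sufficiently large multiple of the all-ones vector, it is reduced by a factor $\epsilon$ in $O(n^2\log(1/\epsilon))$ iterations. If a strictly complementary solution exists, the convergence is Q-subquadratic, that is, of Q-order at least 2. All three results come from one elementary inequality for the Newton direction. The algorithm is unchanged, and no strictly feasible point is assumed.

## 1 Introduction

Let $h\in\mathbb R^n$, and let $M$ be an $n\times n$ matrix, not necessarily symmetric, with $u^TMu\ge0$ for all $u$. The monotone linear complementarity problem asks for $z=(x,y)$ satisfying

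$$y=Mx+h,\qquad z\ge0,\qquad x^Ty=0. \tag{1}$$

Wright [5] added "fast" steps to an infeasible-interior-point method of Zhang [9]. He proved that the resulting algorithm is globally Q-linear, polynomial from a suitable starting point, and Q-subquadratic. His standing assumptions were that (1) has a strictly feasible point and a strictly complementary solution.

The difficulty is to estimate the products $\Delta x_i\Delta y_i$ that a Newton step neglects. With $\mu=x^Ty/n$, the complexity result needs a bound $O(n^2\mu)$, and the local rate needs a bound $O(\mu^2)$ for fast steps. In [5] these have different proofs. The first is adapted from Zhang's analysis of an auxiliary sequence. The second bounds the iterates above and below, and then identifies part of the direction as the solution of a quadratic program by a range-space lemma of Ye and Anstreicher [8]. Wright's later treatments of related methods [6, 7] also keep a global estimate and a separate local one.

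The closest earlier arguments that we know compare the Newton point with a nearby complementary point. Tseng [4] obtains local superlinear convergence in this way from an error bound on the distance to the solution set. For semidefinite programming, Potra and Sheng [3] take the comparison point in a linear manifold without sign constraints, and measure the product of the primal and dual deviations from it. We use both ideas. (The technical details attributed to works other than [5] are given from memory.)

Our contribution is a form of the comparison, Lemma 3.3, that serves for the whole analysis. It bounds the products $\Delta x_i\Delta y_i$ directly, with explicit dependence on $n$, however distant the comparison point is. Comparison with a fixed solution gives the global bound, and comparison with a projection onto an affine space gives the local one. No separate global estimate of the direction is left to prove. We also need no bound on the size of the iterates, no auxiliary sequence or quadratic program, and no error bound for the solution set. The proofs invoke no result from the literature.

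Section 2 recalls the algorithm, and Section 3 contains the basic estimates. Linear convergence and complexity are treated in Section 4, and subquadratic convergence in Section 5.

Products, quotients and square roots of vectors are componentwise. The vector of ones is $e$, and a norm without a subscript is Euclidean.

## 2 The Algorithm

For $z=(x,y)$, define the residual, the gap and the merit function by

$$R(z)=y-Mx-h,\qquad \mu(z)=x^Ty/n,\qquad \phi(z)=n\mu(z)+\|R(z)\|.$$

We write $\mu_k$ and $\phi_k$ for the values at the iterate $z^k$, and omit $k$ when discussing a single iteration.

A step from $z>0$ has three parameters $(\tilde\sigma,\tilde\beta,\tilde\gamma)$. Its direction $\Delta z$ solves

$$\Delta y-M\Delta x=-R(z),\qquad y\,\Delta x+x\,\Delta y=\tilde\sigma\mu e-xy. \tag{2}$$

This system is nonsingular, since a solution of the homogeneous system satisfies $0\le\Delta x^T\Delta y=-\sum_i(y_i/x_i)\Delta x_i^2$. Put $z(\alpha)=z+\alpha\Delta z$ and $\mu(\alpha)=\mu(z(\alpha))$. Call $\alpha\in[0,1]$ *admissible* if $z(\alpha)>0$ and

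$$\mu(\alpha)\ge(1-\tilde\beta)(1-\alpha)\mu, \tag{3a}$$

$$x(\alpha)y(\alpha)\ge\tilde\gamma\,\mu(\alpha)e. \tag{3b}$$

The step produces a point $z^+=z(\alpha)$ that minimizes $\phi$ over the admissible $\alpha$.

The algorithm of [5] is as follows. Our $b_k$ and $\bar\gamma+b_k$ are the quantities called $\bar\gamma^{t_k}$ and $\gamma_k$ there.

> Choose $\bar\gamma,\sigma\in(0,1/2)$, $\rho\in(0,\bar\gamma)$, $\bar\phi>0$, and $z^0>0$ with $x^0y^0\ge2\bar\gamma\mu_0e$. Set $b_0=\bar\gamma$. For $k=0,1,2,\dots$:
>
> **Fast step.** If $\phi_k\le\bar\phi$, compute $z^+$ with $\tilde\sigma=\mu_k$, $\tilde\beta=b_k$, $\tilde\gamma=\bar\gamma+\bar\gamma b_k$. If $\phi(z^+)\le\rho\phi_k$, accept it by setting $z^{k+1}=z^+$ and $b_{k+1}=\bar\gamma b_k$.
>
> **Safe step.** If no fast step was accepted at this iteration, compute $z^+$ with any $\tilde\sigma\in[\sigma,1/2]$ and with $\tilde\beta=0$, $\tilde\gamma=\bar\gamma+b_k$. Set $z^{k+1}=z^+$ and $b_{k+1}=b_k$.

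By the choice of $z^0$ and by (3b), every iterate satisfies

$$xy\ge(\bar\gamma+b)\mu e. \tag{4}$$

Hence $\alpha=0$ is always admissible, and $\phi(z^+)\le\phi(z)$.

The line search can fail to attain its minimum only when it finds an exact solution. Indeed, suppose that a limit $\alpha$ of admissible values is not admissible. Then $z(\alpha)\ge0$ has a zero component, so $\mu(\alpha)=0$ by (3b) and $\alpha=1$ by (3a). Thus $z(1)$ solves (1), and we stop there. Below we assume that the run is infinite. The estimates for individual steps also hold up to the end of a finite run.

The first of the following assumptions is in force throughout. The second is used only in Section 5.

**Assumption 1** *The matrix $M$ satisfies $u^TMu\ge0$ for all $u$, and (1) has a solution.*

**Assumption 2** *Some solution $z^*$ of (1) satisfies $x^*+y^*>0$.*

## 3 Technical Results

The first two lemmas are versions of standard estimates for infeasible methods [2, 5, 9].

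**Lemma 3.1** *We have $R(z^k)=\nu_kR(z^0)$ with $0\le\nu_k\le\min(1,4\mu_k/\mu_0)$. Consequently,*

$$n\mu_k\le\phi_k\le(4\phi_0/\mu_0)\,\mu_k. \tag{5}$$

*Proof.* By (2), $R(z(\alpha))=(1-\alpha)R(z)$. So we take $\nu_k=\prod_{j<k}(1-\alpha_j)$, where the $\alpha_j$ are the step lengths. Safe steps have $\tilde\beta=0$, and the $t$-th accepted fast step has $\tilde\beta=\bar\gamma^t\le2^{-t}$. Therefore (3a) gives

$$\mu_k\ \ge\ \nu_k\mu_0\prod_{t\ge1}(1-2^{-t})\ \ge\ \frac{\nu_k\mu_0}{2}\Big(1-\sum_{t\ge2}2^{-t}\Big)=\frac{\nu_k\mu_0}4.$$

Now (5) follows from $\phi_k=n\mu_k+\nu_k\|R(z^0)\|$. ∎

**Lemma 3.2** *Let $z^*$ solve (1). Let $p\in\mathbb R^{2n}$ and $\kappa\in(0,1]$ satisfy $R(p)=R(z^0)$ and $p\ge\kappa z^*$. Then every iterate satisfies*

$$x^Ty^*+y^Tx^*\le C_1n\mu,\qquad\text{where}\quad C_1=\frac1\kappa\Big(1+\frac{2\|p+z^*\|^2}{n\mu_0}\Big).$$

Since $z^0>0$, one can always take $p=z^0$ and $\kappa$ small enough.

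*Proof.* The point $z'=(1-\nu)z^*+\nu p$ has the same residual as $z$, so $(x-x')^T(y-y')\ge0$. Also $\kappa z^*\le z'\le z^*+\nu p$. Write $p=(p_x,p_y)$. Using $(x^*)^Ty^*=0$ and $\nu^2\le\nu$, we get

$$\kappa(x^Ty^*+y^Tx^*)\le x^Ty'+y^Tx'\le n\mu+(x')^Ty'\le n\mu+\nu(x^*+p_x)^T(y^*+p_y).$$

The last inner product is at most $\frac12\|p+z^*\|^2$, and $\nu\le4\mu/\mu_0$. ∎

The next lemma is our only estimate of the direction. Its comparison point may have negative components.

**Lemma 3.3** *Let $z$ be an iterate, and let $\Delta z$ solve (2) with $\tilde\sigma\ge0$. For every $\hat z$ with $R(\hat z)=0$ and $\hat x\hat y=0$,*

$$\|\Delta x\,\Delta y\|_\infty\le\frac{2n^2}{\bar\gamma}\,E(1+E)\,\mu,\qquad\text{where}\quad E=\tilde\sigma+\frac{\|(x-\hat x)(y-\hat y)\|_1}{n\mu}.$$

*Proof.* Put $\lambda=\sqrt{xy}$ and $\Lambda=n\sqrt{\mu/\bar\gamma}$. By (4), $\sqrt{\bar\gamma\mu}\le\lambda_i\le\sqrt{n\mu}\le\Lambda$. Let $(u,v)=z+\Delta z-\hat z$. From (2) and the hypotheses on $\hat z$,

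$$v=Mu,\qquad yu+xv=(x-\hat x)(y-\hat y)+\tilde\sigma\mu e.$$

The vectors $yu/\lambda$ and $xv/\lambda$ have inner product $u^Tv\ge0$, so neither is longer than their sum. The norm of that sum is at most $n\mu E/\sqrt{\bar\gamma\mu}=E\Lambda$.

Fix $i$, and suppose that $\hat x_i=0$. The number $s=y_iu_i/\lambda_i$ satisfies $|s|\le E\Lambda$. Since $u_i=x_i+\Delta x_i$, we have, using (2) for the second equation,

$$\frac{y_i\Delta x_i}{\lambda_i}=s-\lambda_i,\qquad \frac{x_i\Delta y_i}{\lambda_i}=\frac{\tilde\sigma\mu}{\lambda_i}-s.$$

These two numbers have absolute values at most $(1+E)\Lambda$ and $2E\Lambda$, and their product is $\Delta x_i\Delta y_i$. If $\hat x_i\ne0$, then $\hat y_i=0$, and the same argument applies with $(x,u)$ and $(y,v)$ interchanged. ∎

One line-search calculation covers both kinds of step. Put $g=\bar\gamma+b-\tilde\gamma$. This equals $0$ for a safe step and $(1-\bar\gamma)b$ for a fast step, so $0\le g\le\tilde\beta$ in both cases.

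**Lemma 3.4** *Suppose that $\|\Delta x\,\Delta y\|_\infty\le\omega\mu$, and that $\alpha\in[0,1)$ satisfies*

$$(1-\alpha)g+\alpha\tilde\sigma(1-\tilde\gamma)-2\alpha^2\omega\ge0. \tag{6}$$

*Then $\phi(z^+)\le(1-\alpha+\alpha\tilde\sigma+\alpha^2\omega)\,\phi(z)$.*

*Proof.* By (2),

$$x(\alpha)y(\alpha)=(1-\alpha)xy+\alpha\tilde\sigma\mu e+\alpha^2\Delta x\,\Delta y. \tag{7}$$

Averaging the components gives

$$|\mu(\alpha)-(1-\alpha+\alpha\tilde\sigma)\mu|\le\alpha^2\omega\mu. \tag{8}$$

From (4) and (6)–(8),

$$\begin{aligned}
\mu(\alpha)-(1-\tilde\beta)(1-\alpha)\mu&\ge\big[(1-\alpha)\tilde\beta+\alpha\tilde\sigma-\alpha^2\omega\big]\mu\ge0,\\
x_i(\alpha)y_i(\alpha)-\tilde\gamma\mu(\alpha)&\ge\big[(1-\alpha)g+\alpha\tilde\sigma(1-\tilde\gamma)-2\alpha^2\omega\big]\mu\ge0.
\end{aligned}$$

The left side of (6) is concave in $\alpha$ and nonnegative at $0$, so (3a) and (3b) hold on all of $[0,\alpha]$. They keep every product $x_iy_i$ positive on this interval, so $z(\alpha)>0$ by continuity. Thus $\alpha$ is admissible and $\phi(z^+)\le\phi(z(\alpha))$. The claim follows from (8) and $R(z(\alpha))=(1-\alpha)R(z)$. ∎

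## 4 Linear Convergence and Polynomial Complexity

We first apply Lemma 3.3 with a fixed solution as the comparison point. This recovers Theorems 4.2 and 4.3 of [5].

**Theorem 4.1** *Under Assumption 1, let $C_1$ be any constant supplied by Lemma 3.2. Then for all $k$,*

$$\phi_{k+1}\le(1-\delta)\phi_k,\qquad\text{where}\quad\delta=\frac{\sigma\bar\gamma(1-2\bar\gamma)}{16(C_1+2)^2n^2}.$$

*Proof.* An accepted fast step satisfies the claim because $\rho<1/2<1-\delta$. For a safe step, take $\hat z$ to be the solution $z^*$ of Lemma 3.2. Then

$$\|(x-x^*)(y-y^*)\|_1\le x^Ty+x^Ty^*+y^Tx^*\le(1+C_1)n\mu,$$

so $E\le C_1+3/2$. By Lemma 3.3, we may use $\omega=2n^2(C_1+2)^2/\bar\gamma$ in Lemma 3.4. For $\alpha=4\delta<1$ we have

$$2\alpha\omega=\sigma(1-2\bar\gamma)\le\tilde\sigma(1-\tilde\gamma).$$

Hence (6) holds and $\alpha\omega\le1/4$. The merit function is therefore multiplied by at most $1-\alpha+\alpha/2+\alpha/4=1-\delta$. ∎

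**Theorem 4.2** *Under Assumption 1, let $w$ be the least-norm solution of $R(w)=0$, and let $z^*$ be a least-norm solution of (1). Let $\beta>0$, and suppose that $z^0=r(e,e)$, where $r>0$ satisfies*

$$r\ge\|w\|,\qquad r\ge\|z^*\|/(\beta\sqrt n).$$

*Then $\phi_k\le\epsilon$ for all $k\ge c\,n^2\log(\phi_0/\epsilon)$, where $c$ depends only on $\sigma$, $\bar\gamma$ and $\beta$. In particular, if $\phi_0\le\epsilon^{-\tau}$ and $\sigma,\bar\gamma,\beta,\tau$ are fixed, then $O(n^2\log(1/\epsilon))$ iterations suffice.*

*Proof.* The point $p=z^*+z^0-w$ satisfies $R(p)=R(z^0)$ and $p\ge z^*$, so Lemma 3.2 applies with $\kappa=1$. We have $\mu_0=r^2$ and

$$\|p+z^*\|\le2\|z^*\|+\|z^0\|+\|w\|\le(2\beta+3)\sqrt n\,r.$$

Hence $C_1\le1+2(2\beta+3)^2$. Theorem 4.1 now gives $\phi_k\le\exp(-k\delta)\phi_0$ with $1/\delta\le cn^2$. ∎

## 5 Asymptotic Subquadratic Convergence

We now let the comparison point move with the iterate. Constants in this section may depend on the problem, the parameters and $z^0$, but not on $k$.

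**Lemma 5.1** *Under Assumptions 1 and 2, there is a constant $C_2\ge1$ such that every fast step, whether accepted or not, satisfies*

$$\|\Delta x\,\Delta y\|_\infty\le C_2\mu^2,\qquad \phi(z^+)\le\frac{5C_2\mu}{b}\,\phi(z). \tag{9}$$

*Proof.* Let $z^*$ be strictly complementary, so that $B=\{i:x_i^*>0\}$ and $N=\{i:y_i^*>0\}$ partition the indices. Define the linear map

$$Lz=(y-Mx,\ x_N,\ y_B).$$

By Lemma 3.1, and by Lemma 3.2 with $p=z^0$,

$$L(z-z^*)=(R(z),\,x_N,\,y_B)=O(\mu).$$

Let $L^\dagger$ be the pseudoinverse of $L$, and put $\hat z=z-L^\dagger L(z-z^*)$. Since $LL^\dagger L=L$, we have $L\hat z=Lz^*=(h,0,0)$. Thus $R(\hat z)=0$ and $\hat x\hat y=0$. Moreover,

$$\|(x-\hat x)(y-\hat y)\|_1\le\|z-\hat z\|^2=O(\mu^2).$$

As $\tilde\sigma=\mu$, Lemma 3.3 applies with $E=O(\mu)$. Since $\mu\le\phi_0$, this proves the first inequality.

The second inequality follows from $\phi(z^+)\le\phi(z)$ if $4C_2\mu\ge b$. Otherwise, use Lemma 3.4 with $\omega=C_2\mu$ and $\alpha=1-4C_2\mu/b$. Since $g\ge b/2$, we have $(1-\alpha)g\ge2\omega$, so (6) holds. Using $b<1/2$, we conclude that

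$$\frac{\phi(z^+)}{\phi(z)}\le\frac{4C_2\mu}b+\mu+C_2\mu\le\frac{5C_2\mu}b.\qquad∎$$

The last theorem corresponds to Theorems 6.3 and 6.4 and Corollary 6.5 of [5]. The count of fast steps in its proof is Wright's.

**Theorem 5.2** *Under Assumptions 1 and 2, define*

$$f=\frac{\log\bar\gamma}{\log\rho}\in(0,1),\qquad \hat\epsilon=\bar\phi\,\min\Big\{1,\ \Big(\frac{\rho\bar\gamma}{5C_2\bar\phi}\Big)^{1/(1-f)}\Big\}.$$

*(i) A fast step is accepted whenever $\phi_k\le\hat\epsilon$, and hence at all sufficiently late iterations.*

*(ii) The sequences $\{\phi_k\}$ and $\{\mu_k\}$ converge to zero Q-subquadratically: for every $q<2$,*

$$\phi_{k+1}/\phi_k^{\,q}\to0,\qquad \mu_{k+1}/\mu_k^{\,q}\to0.$$

*Proof.* By Theorem 4.1, $\phi_k$ decreases to zero. Suppose that $\phi_k\le\hat\epsilon$ and that $j$ fast steps were accepted before iteration $k$. Each of them started with merit at most $\bar\phi$ and multiplied it by at most $\rho$. So $\phi_k\le\rho^j\bar\phi$, and

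$$b_k=\bar\gamma^{j+1}=\bar\gamma\rho^{jf}\ge\bar\gamma(\phi_k/\bar\phi)^f.$$

By (9) and $\mu_k\le\phi_k$, the fast step at iteration $k$ satisfies

$$\frac{\phi(z^+)}{\phi_k}\le\frac{5C_2\phi_k}{b_k}\le\frac{5C_2\bar\phi}{\bar\gamma}\Big(\frac{\phi_k}{\bar\phi}\Big)^{1-f}\le\rho. \tag{10}$$

This proves (i), and also shows that $\phi_{k+1}/\phi_k\to0$.

Fix $q<2$ and put $a_k=\phi_k^{2-q}/b_k$. Then

$$a_{k+1}/a_k\le(\phi_{k+1}/\phi_k)^{2-q}/\bar\gamma\to0,$$

so $a_k\to0$. For large $k$, (10) gives $\phi_{k+1}/\phi_k^{\,q}\le5C_2a_k$. This proves (ii) for $\{\phi_k\}$, and (5) transfers it to $\{\mu_k\}$. ∎

In logarithmic form, (ii) says that $\liminf\log\mu_{k+1}/\log\mu_k\ge2$, and likewise for $\phi_k$. This is the sense in which "Q-order 2" is established in [5]: formula (43) there is printed as an equality, but it is derived from an upper bound on $\mu_{k+1}$ alone. We do not claim equality for infeasible runs. It does hold whenever $R(z^0)=0$, so the exponent 2 cannot be raised. In that case $\Delta x^T\Delta y\ge0$, and (7) gives $\mu_{k+1}\ge\mu_k^2$ at each accepted fast step with $\mu_k\le1$.

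For completeness of attribution, we note that the scaling by $\sqrt{xy}$ in Lemma 3.3 and the expansion (7) are standard devices in the analysis of primal-dual methods [1, 7].
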